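# Tight Bounds for the Relative Greedy Algorithm for Tree Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Nutov showed that on trees of radius $h$, a relative greedy algorithm that adds at most $q=3^{h-1}$ links per step approximates Tree Augmentation within $1+\ln 2$. We show that for this algorithm, implemented by choosing a set of best ratio in every step, both the ratio and the order of $q$ are best possible. For $q\ge 3^{h-1}$ its worst-case ratio is $1+\ln 2-\Theta(3^{-h})$. If $q$ is smaller than $3^h$ by a sufficiently large constant factor, the ratio exceeds $1+\ln 2$, and we determine the excess up to a constant factor. In contrast, the bound $1+\ln 2$ is not tight for Steiner Tree, where it originated: for large component sizes, the ratio of Zelikovsky's relative greedy algorithm is at most $1.684+o(1)$.

## 1 Introduction

We study the worst-case behavior of an algorithm for the following problem.

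> **Tree Augmentation**
> *Instance:* A tree $T$, and a set $E$ of *links* on its nodes with positive costs $c(e)$.
> *Objective:* Find a cheapest set of links whose addition makes $T$ 2-edge-connected.

A link $e$ *covers* the edges of the path $T_e$ between its ends, and the feasible solutions are the link-sets that cover all edges of $T$. A *shadow* of $e$ is a link whose path is contained in $T_e$. As usual, all shadows are added to the instance, each at the cost of the cheapest link whose path contains it.

Root $T$ at a center. A path is *vertical* if one of its ends is an ancestor of the other, and an *up-cover* is a solution in which all links have vertical paths. A minimum-cost up-cover costs at most $2\,\mathsf{opt}$, and can be chosen so that its paths are edge-disjoint [3]. For $S,F\subseteq E$, let $R_F(S)$ be the set of links $f\in F$ such that $S$ covers $T_f$. The *relative greedy algorithm* with parameter $q$ is as follows.

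> **Greedy($q$)**
> *Initialization:* $F\leftarrow F_0$, a minimum-cost up-cover with edge-disjoint paths; $I\leftarrow\emptyset$.
> *While* some $S\subseteq E$ with $|S|\le q$ has $c(S)<c(R_F(S))$ *do:*
> choose such an $S$ minimizing $c(S)/c(R_F(S))$, and set $F\leftarrow F\setminus R_F(S)$, $I\leftarrow I\cup S$.
> *Return* $F\cup I$.

Cohen and Nutov [3] obtained ratio $1+\ln 2$ for trees of radius $h$ with $q=3^{h-1}$. (They allow any set $S$ that satisfies an averaging inequality involving $\mathsf{opt}$. Choosing the best ratio implements this without knowing $\mathsf{opt}$.) They showed that the number $3^{h-1}$ is tight for their decomposition lemma, which does not imply that the algorithm needs sets of this size.

Traub and Zenklusen [8] gave an example in which no constant $q$ achieves a ratio below 2 when the radius is unbounded. They obtained ratio $1+\ln 2+\varepsilon$ for all trees by replacing small sets with "thin" sets. Later, other methods gave ratio $1.5+\varepsilon$ [9] and ratios below $1.5$ [4]. To our knowledge, it was not known whether the bound $1+\ln 2$ is tight for relative greedy.

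Let $\rho(h,q)$ be the worst-case ratio of Greedy($q$) on trees of radius at most $h$. Our main result is the following.

**Theorem 1.** *There is a constant $h_0$ such that for every $h\ge h_0$ the following holds.*

*(i) If $q\ge 3^{h-1}$, then*
$$1+\ln 2-3^{h_0-h}\ \le\ \rho(h,q)\ \le\ 1+\ln 2-\tfrac18\,3^{-h}.$$

*(ii) If $1\le q\le 3^{h-h_0}$, then $\rho(h,q)=1+\ln 2+\Theta(1/\kappa)$, where $\kappa$ is the least positive integer with $(4h/\kappa)^{2\kappa}>q$.*

*The lower bounds hold however ties are broken.*

Thus the least $q$ that gives ratio $1+\ln 2$ is $\Theta(3^h)$. For small fixed $\varepsilon$ and large $h$, the least $q$ that gives ratio $1+\ln 2+\varepsilon$ is $h^{\Theta(1/\varepsilon)}$. In our examples for (i), the best of *all* link-sets is a single link at every step. Hence no choice of candidate sets that includes the single links can guarantee a constant ratio below $1+\ln 2$. In particular, the algorithm of [8], started from $F_0$, cannot.

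Relative greedy was introduced by Zelikovsky [10] for Steiner Tree. For large component sizes, the best bounds we know on its ratio are $1+\ln 2\approx 1.693$ from above [10] and $1.385$ from below, due to Hougardy and Kirchner [6], who improved on [5]. One might expect Theorem 1 to carry over to this problem. We show that it does not.

**Theorem 2.** *For $k\ge2$, Zelikovsky's relative greedy algorithm for* Steiner Tree *with components on at most $k$ terminals has ratio at most $1.684\,(1+1/\lfloor\log_2k\rfloor)$.*

Our examples contain "decoy" links that lead the algorithm to remove $F_0$ evenly from all parts of the tree. As a result, no part of a cheap solution ever becomes more attractive than the next decoy.

## 2 Proof of Theorem 1

### 2.1 The upper bounds

Let $F^*$ be an optimal solution. The *height* of a link $e$ is the height of the subtree rooted at the top node of $T_e$. It lies in $\{1,\dots,h\}$. We use the following result.

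**Lemma 1 ([3], Corollary 2 and Lemmas 6–8).** *There is a directed graph $J$ on $F^*$, and for every $f\in F_0$ a directed path $J_f$ in $J$ (possibly a single node), with the following properties.*

*(a) $J$ consists of node-disjoint arborescences, each with at most $3^{h-1}$ nodes.*

*(b) The links on $J_f$ cover $T_f$, and the paths $J_f$ partition the arcs of $J$.*

*(c) The children of a link in $J$ have smaller height than the link, and at most two of them have any given height.*

The paths $J_f$ are arc-disjoint because, by Corollary 2 of [3], the arc entering $e$ lies on $J_f$ only if $f$ covers the edge above the top node of $T_e$.

For $D\subseteq F_0$, delete from $J$ the arcs of the paths $J_f$ with $f\in D$. Call the node sets of the remaining arborescences the *$D$-pieces*.

**Lemma 2.** *If every $D$-piece has at most $q$ links, then the output of Greedy($q$) costs at most $(1+\ln 2-3^{-h}/8)\,\mathsf{opt}+c(D)$.*

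*Proof.* A link of height $j$ covers at most $2j$ edges. By Lemma 1(c) and induction, such a link and its descendants in $J$ cover at most $2j+2\sum_{i=1}^{j-1}(3^i-1)=3^j-1$ edges. Hence every piece covers fewer than $3^h$ edges.

Define the *price* $\lambda_f$ of $f\in F_0$ as the ratio of the step that removes $f$, and as 1 if $f$ is never removed. Then $\lambda_f\le 1$, and the output costs at most $\sum_f\lambda_fc(f)$. Assign every $f\in F_0\setminus D$ to the piece containing $J_f$.

Fix a piece $S$. Let $f_1,\dots,f_m$ be the links assigned to it, in order of removal, with those never removed last. Their paths are disjoint, so $m<3^h$. Put $y_i=\sum_{l\ge i}c(f_l)/c(S)$ and $y_{m+1}=0$. We have $y_1\le2$, since otherwise replacing $f_1,\dots,f_m$ by the vertical halves of the links in $S$ gives an up-cover cheaper than $F_0$.

Let $\varphi(y)=\min\{1,1/y\}$. Just before $f_i$ is removed, or at termination if it is never removed, $R_F(S)$ contains $f_i,\dots,f_m$. Thus $\lambda_{f_i}\le\varphi(y_i)$, and
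$$\sum_i\lambda_{f_i}c(f_i)\le c(S)\sum_i(y_i-y_{i+1})\varphi(y_i).$$
Compare the last sum with $\int_0^2\varphi=1+\ln2$. The points $y_i$ cut $[1,2]$ into at most $3^h$ intervals. Since $\varphi'\le-1/4$ there, the sum loses at least $\ell^2/8$ on an interval of length $\ell$. By convexity the total loss is at least $3^{-h}/8$. Summing over the pieces completes the proof. □

The choice of $D$ in the next lemma is the shifting argument of [8]. We add a bound on the size of the pieces.

**Lemma 3.** *For every integer $1\le k\le h$ there is $D\subseteq F_0$ with $c(D)\le 2\,\mathsf{opt}/k$ such that every $D$-piece has at most $(4h/k)^{2k}$ links.*

*Proof.* Let the *level* of $f$ be the number of paths $J_g$ that have an arc between the root of the arborescence and the first node of $J_f$. A directed path in $J$ splits into maximal segments, each contained in one $J_f$. In-degrees are at most 1, so consecutive segments have consecutive levels. Partition $F_0$ by level modulo $k$, and let $D$ be the cheapest class. Then a directed path inside a piece has fewer than $k$ segments.

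By Lemma 1(c), a segment that starts at a given node is determined by the height of its second node, one further bit, and the height of its last node. Heights decrease along a path. Hence the number of paths that start at the root of a piece is at most
$$\sum_{j<k}2^j\binom hj^2\le 2^k\left(\frac{eh}k\right)^{2k}\le\left(\frac{4h}k\right)^{2k}.\qquad\square$$

The upper bound in (i) is Lemma 2 with $D=\emptyset$. In (ii) we have $\kappa\le h$, since $q<16^h$. If $\kappa\ge2$, Lemmas 2 and 3 with $k=\kappa-1$ give $\rho(h,q)\le1+\ln2+4/\kappa$. For $\kappa=1$ this holds because $\rho(h,q)\le2$.

### 2.2 The lower bounds

Fix $B=180$, $K=1500$ and $h_0=2K$. We do not optimize these constants.

An *index tree* is a rooted tree on a set $N$ of *indices*, with weights $w_v>0$ and *phases* $\theta_v\in[0,1)$, whose root $r$ has weight 1. Let $W=w(N)$. Let $\pi(v)$ be the parent of $v$, and $A_v$ the set of its descendants, including $v$. For $X\subseteq N$, let $\partial X$ be the set of indices $v\ne r$ such that exactly one of $v,\pi(v)$ is in $X$. A *class* is a set of $m\ge1$ indices of the same weight whose phases form an arithmetic progression with difference $1/m$.

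**Definition 1.** *A* core *consists of an index tree and a rooted tree $T_0$ with positive edge-lengths. The edges of $T_0$ are partitioned into paths $Q_v$, $v\in N$, and are also partitioned into vertical paths called* threads. *The following must hold.*

*(C1) $Q_v$ consists of two vertical paths, its* legs, *that have a common top node and length $Bw_v$ each.*

*(C2) Every $v\neq r$ is assigned an edge of $Q_v$ and an edge of $Q_{\pi(v)}$. These lie on the same thread and have length at least $60w_v$ each. No edge is assigned to more than two indices.*

*(C3) $w(A_v)\le w_vW$ for every $v$.*

*(C4) Every $A_v$ has a partition into classes whose common weights, taken once per class, sum to at most $5w_v$.*

The following statement is proved in Section 2.3.

**Lemma 4 (The Decoy Lemma).** *Let $q\ge1$ and $0\le\delta\le1/2$. Suppose that a core satisfies*
$$K\delta\, w(X)\le5\,w(\partial X)\quad\text{for all }X\subseteq N\text{ with }|X|\le q.\tag{1}$$
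*Then for every $\eta>0$ there is an instance, obtained by attaching a tree of height $K$ to the lower end of every leg, on which every run of Greedy($q$) from the root of $T_0$ has ratio at least*
$$\frac1{1+\eta}\left(1+\ln2+\frac\delta8-\frac{\sum_vw_v^2}{2KW^2}\right).$$

We apply the lemma to two families of cores. In both, the indices are strings of length less than $L$ over $\{0,\dots,d-1\}$, and $r$ is the empty string. The phases are given by digit reversal, as in the van der Corput sequence:
$$\theta_v=\sum_{i=1}^{|v|}v_i\,d^{\,i-1-|v|}.$$
The weight of an index will depend only on its length. So the $d^j$ extensions of a string by $j$ digits form a class. In both families the root of $T_0$ has two symmetric branches, and hence it is the unique center of the resulting instance.

**The ternary core.** This core follows the recursive pattern of the tight example for the decomposition lemma in [3]. Let $d=3$ and $\gamma\in\{3/2,3\}$.

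The nodes of $T_0$ are the strings of length at most $L$ that do not start with 2. A nonempty string $u$ is joined by an edge $e(u)$ to the string obtained by deleting its last digit. If $|u|=i$, this edge has length $B(\gamma^{1-i}-\gamma^{-i})$ for $i<L$, and $B\gamma^{1-L}$ for $i=L$. In both cases the length is at least $60\gamma^{1-i}$.

The indices are the nodes $v$ with $|v|<L$, and $w_v=\gamma^{-|v|}$. The legs of $Q_v$ are
$$e(v0),e(v02),e(v022),\dots\qquad\text{and}\qquad e(v1),e(v12),e(v122),\dots$$
These paths partition the edges, and (C1) holds by telescoping. The threads are the maximal paths of the form $e(u),e(u0),e(u00),\dots$ Let $\pi(v)$ be the index whose path contains $e(v)$. Assigning $e(v0)$ and $e(v)$ to $v$ gives (C2).

The set $A_v$ consists of $v$ and the indices that start with $v0$ or $v1$. Thus $w(A_v)/w_v$ is largest at the root, which gives (C3). Also, $A_v$ splits into $\{v\}$ and two classes for each greater length. Their common weights sum to at most $w_v(1+2/(\gamma-1))\le5w_v$, which gives (C4).

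**The $d$-ary core.** Let $d\ge2$ be even. All strings of length less than $L$ are indices, $\pi$ deletes the last digit, and $w_v=d^{-|v|}$. Each leg of $Q_v$ has a top edge of length $Bw_v/2$, followed by $d/2$ edges of length $Bw_v/d$.

If $v$ has children, match them with the $d$ non-top edges of $Q_v$. For a child $u$, the top node of $Q_u$ is the lower end of the edge matched with $u$. This edge and the top edge of the first leg of $Q_u$ form a thread, and are assigned to $u$. Every other edge is a thread by itself. Conditions (C1)–(C3) are immediate, and (C4) holds with one class per length. The height of $T_0$ is at most $L(d/2+1)$.

*Proof of the lower bound in (i).* Take the ternary core with $\gamma=3/2$ and $L=h-K$. Let $\delta=0$, so that (1) holds for every $q$. The indices of length $L-1$ weigh $2^L/3$ in total, and $\sum_vw_v^2\le\sum_{i<L}(4/3)^i\le3(4/3)^L$. Therefore
$$\frac{\sum_vw_v^2}{2KW^2}\le\frac{27}{2K}\,3^{-L}\le3^{h_0-h}.$$
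Now apply Lemma 4 and let $\eta\to0$. □

For (ii), call the indices of length $L-1$ *deepest*.

**Lemma 5.** *Consider the ternary core with $\gamma=3$, or a $d$-ary core, with $L\ge32$ and with $T_0$ of height at most $h-K$. If $q$ is at most half the number of deepest indices, then $\rho(h,q)\ge1+\ln2+1/(20KL)$.*

*Proof.* In these cores the indices of any one length weigh between $2/3$ and 1 in total. Those among them that lie in $A_v$ weigh at most $w_v$.

We claim that $w(X)\le3L\,w(\partial X)$ whenever $|X|\le q$. If $r\notin X$, the sets $A_v$ with $v\in\partial X$ cover $X$, so $w(X)\le L\,w(\partial X)$. If $r\in X$, they cover $N\setminus X$, which contains deepest indices of total weight at least $1/3$. Then $w(\partial X)\ge1/3$, while $w(X)\le L$. This proves the claim, so (1) holds with $\delta=1/(KL)$.

We have $W\ge2L/3$, and $\sum_vw_v^2\le2$ because $w_v\le2^{-|v|}$. Lemma 4 gives
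$$\rho(h,q)-(1+\ln2)\ge\frac1{8KL}-\frac9{4KL^2}\ge\frac1{20KL}.\qquad\square$$

*Proof of the lower bound in (ii).* It suffices to apply Lemma 5 with some $L\le128\kappa$.

If $h\le128\kappa$, take the ternary core with $L=h-K$. It has $2\cdot3^{L-2}\ge2q$ deepest indices.

Otherwise take the $d$-ary core with $L=32\kappa$ and $d=2\lfloor h/(128\kappa)\rfloor$. Its height is at most $h/4+32\kappa\le h/2\le h-K$. Since $d\ge\max\{2,h/(128\kappa)\}$, we have $4h/\kappa\le512d\le d^{10}$. Hence $q<d^{20\kappa}\le d^{L-1}/2$, as required. □

It remains to prove Lemma 4.

### 2.3 Proof of Lemma 4

**The tree.** Every index $v$ gets $K$ *blocks* $(v,k)$, $1\le k\le K$. A block is a star with four edges: an upper edge $p$, a lower edge $g$, and two leaf edges $a,b$. The edges $a,b,g$ have length $w_v$. The edge $p$ has length $\beta_kw_v$, where $\beta_k=1$ for $k\le K-4B=780$, and $\beta_k=1/2$ otherwise.

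Chain the blocks of $v$ with odd $k$ so that their edges $p,g,p,g,\dots$ form a vertical path, called a *tail*. Hang this tail from the lower end of one leg of $Q_v$. Do the same with the even $k$ and the other leg. Each tail has $K$ edges and length $(K-B)w_v$. Thus a leg together with its tail has length $Kw_v$, and the total length of $T$ is $4KW$.

**The links.** Before shadows are added, there are four types of links.

- The *initial links*. There is one for each thread, and one for each of the paths $\{a\}$, $\{g\}$, $\{b,p\}$ in each block. Each costs the length of its path. They form the set $F_0$.
- The *long link* of each index $v$. It covers $Q_v$ and its two tails, and costs $(1+\eta)Kw_v$.
- The *short link* of each block $(v,k)$. It covers $\{a,b\}$ and costs $w_v$.
- The *decoy* of each block. It covers $\{a,g\}$, and its cost is defined below.

A long link that pays off only together with many short links also appears in the example of [8]. The long and short links form a solution, so
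$$\mathsf{opt}\le2KW(1+\eta).\tag{2}$$

Give block $(v,k)$ the *key* $k-1+\theta_v$, and number all blocks $0,\dots,M-1$ by non-decreasing key. In *state* $j$, where $0\le j\le M$, the blocks numbered below $j$ are *dead* and the others are *alive*. Let $F_j$ be $F_0$ without the links $\{a\},\{g\}$ of the dead blocks. Put
$$x_j=\frac{c(F_j)}{2KW},\qquad z_j=\max\{1,x_j-\delta\}.$$
Then $2=x_0>x_1>\dots>x_M=1$. If block $j$ belongs to $v$, its decoy costs $2w_v/z_j$.

**Fact 1.** *$F_0$ is the unique minimum-cost up-cover.*

*Proof.* Every link or shadow with a vertical path costs at least the length of that path. Equality holds only for the paths of $F_0$ and the paths $\{b\}$. Since $c(F_0)$ is the total length of $T$, a minimum-cost up-cover must partition $T$ into such paths. The only one containing an edge $p$ is $\{b,p\}$, so this partition is $F_0$. □

Fix a state $j$. Let $n_v$ be the number of dead blocks of $v$, and let $\bar n=\sum_vw_vn_v/W$. Then $x_j=2-\bar n/K$. The next lemma says that the dead blocks are evenly spread.

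**Lemma 6.** *For every $X\subseteq N$ we have $\sum_{v\in X}w_v(\bar n-n_v)\le10\,w(\partial X)$. Moreover, every dead block $(v,k)$ satisfies $z_j\le1+\beta_k$.*

*Proof.* Let $\sigma$ be the key of the last dead block, or 0 if there is none. Blocks with a smaller key are dead, and blocks with a larger key are alive.

In a class of $m$ indices, the keys of the $Km$ blocks form an arithmetic progression with difference $1/m$ and first term in $[0,1/m)$. So the number of dead blocks in the class differs from $\sigma m$ by at most 1. By (C4),
$$\Big|\sum_{u\in A_v}w_u(\sigma-n_u)\Big|\le5w_v\quad\text{for every }v.$$
For $v=r$ this gives $|\sigma-\bar n|\le5/W$. Let $\Phi_v=\sum_{u\in A_v}w_u(\bar n-n_u)$. Then $\Phi_r=0$, and (C3) gives $|\Phi_v|\le10w_v$. With $\chi$ the indicator function of $X$,
$$\sum_{v\in X}w_v(\bar n-n_v)=\sum_{v\ne r}\Phi_v\big(\chi(v)-\chi(\pi(v))\big)\le10\,w(\partial X).$$

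The second statement is clear if $\beta_k=1$. If a block with $\beta_k=1/2$ is dead, then $\sigma\ge780$. Hence $\bar n\ge775>K/2$, and $z_j\le x_j\le3/2$. □

Define $\mathsf{gain}(S)=c(R_{F_j}(S))-z_jc(S)$.

**Lemma 7.** *Every nonempty link-set $S$ with $|S|\le q$ has $\mathsf{gain}(S)\le0$. If $z_j>1$, equality holds exactly when $S$ consists of the decoy of block $j$.*

*Proof.* Write $z=z_j$. Suppose first that $S$ contains only long links, short links and decoys. Let $X$ be the set of indices whose long link is in $S$. We split the gain into the contributions of the threads, the blocks, and the costs of the long links.

*Threads.* The edges of $T_0$ covered by $S$ have total length $2Bw(X)$. For $v\in\partial X$, exactly one of the two edges assigned to $v$ is covered, so this edge lies on a thread that is not fully covered. By (C2), the threads contribute at most
$$2Bw(X)-30\,w(\partial X).\tag{3}$$

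*Blocks of $v\notin X$.* Here $p$ is not covered. The short link alone contributes at most $w_v-zw_v$. A choice that includes the decoy of an alive block $i\ge j$ contributes at most $2w_v-2w_vz/z_i\le0$, and strictly less if it also includes the short link. In a dead block every nonempty choice contributes a negative amount. Thus each of these blocks contributes at most 0. If $z>1$, the only nonempty choice contributing 0 is the decoy of block $j$ alone. This settles the case $X=\emptyset$.

*Blocks of $v\in X$.* An alive block $(v,k)$ contributes at most $(3+\beta_k-z)w_v$ if its short link is in $S$. Otherwise it contributes $w_v$ without its decoy, and at most 0 with it. Since $z\le2$, the first bound holds in all cases. A dead block contributes at most $\max\{0,1+\beta_k-z\}w_v$, which equals $(1+\beta_k-z)w_v$ by Lemma 6.

We have $\sum_k\beta_k=K-2B$ and $z\ge\max\{1,\,2-\bar n/K-\delta\}$. So the blocks of $v$ and the cost of its long link together contribute at most
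$$\big(4K-2B-2n_v-(2+\eta)Kz\big)w_v\le\big(2(\bar n-n_v)+2K\delta-2B-\eta K\big)w_v.$$
Sum this over $v\in X$, add (3), and apply Lemma 6 and then (1). For $X\ne\emptyset$ we get
$$\mathsf{gain}(S)\le2K\delta\,w(X)-10\,w(\partial X)-\eta K\,w(X)<0.$$

Now let $S$ be arbitrary. Replace every shadow by an original link of the same cost whose path contains it, and discard duplicates. This does not decrease the gain. Then delete the initial links. Their paths are disjoint, so deleting $f$ increases the gain by at least $(z-1)c(f)$. Hence $\mathsf{gain}(S)\le0$.

If $z>1$ and equality holds, then no link was discarded or deleted. So $S$ consists of one shadow of the decoy of block $j$. This shadow covers both $a$ and $g$, and is therefore the decoy itself. □

By Fact 1 and Lemma 7, the algorithm starts from $F_0$, buys the decoys one at a time in order, and stops at the first state with $z_j=1$.

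Let $\Delta_j=x_j-x_{j+1}$. If block $j$ belongs to $v$, then $\Delta_j=w_v/(KW)$. The output pays $2w_v/z_j$ for the edges $a,g$ of this block, whether or not its decoy is bought. Hence the output costs
$$2KW\Big(1+\sum_{j<M}\Delta_j/z_j\Big).\tag{4}$$

We always have $1/z_j\ge1/x_j$. If $x_j\ge3/2$ then $1/z_j\ge1/x_j+\delta/4$, and the $\Delta_j$ of these $j$ sum to at least $1/2$. Also $\Delta_j/x_j\ge\ln(x_j/x_{j+1})-\Delta_j^2/2$, since $x_{j+1}\ge1$. Consequently,
$$\sum_j\frac{\Delta_j}{z_j}\ge\ln2+\frac\delta8-\frac12\sum_j\Delta_j^2=\ln2+\frac\delta8-\frac{\sum_vw_v^2}{2KW^2}.$$
Together with (2) and (4), this proves Lemma 4, and hence Theorem 1.

The output is an inclusion-minimal cover, so deleting redundant links at the end does not improve it.

### 2.4 An example for small radius

The large constants are needed only for the sharp rates in Theorem 1. For any even $h\ge2$, apply the construction of Section 2.3 with $K=h$, $B=0$, $\delta=0$, a single index, and $T_0$ a single node. The tree is then a caterpillar of radius $h$ with $h$ blocks and unit lengths.

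Lemma 6 is trivial here, since $\bar n=n_r$ and all $\beta_k=1$. The proofs of Fact 1 and Lemma 7 apply unchanged. By (2) and (4), for every $q\ge1$,
$$\rho(h,q)\ge1+\frac1{h+1}+\frac1{h+2}+\dots+\frac1{2h}.$$
Already for radius 2 this is $19/12>3/2$.

## 3 Proof of Theorem 2

Consider a Steiner Tree instance with metric costs $c$ and terminal set $U$, scaled so that $\mathsf{opt}=1$. For a set $P$ of terminal pairs, let $\mathsf{mst}(P)$ and $\mathsf{smt}(P)$ be the minimum costs of a spanning tree on $U$ and of a Steiner tree when the pairs in $P$ are available as free edges. Let $\mu=\mathsf{mst}(\emptyset)\le2$.

The algorithm starts with $P=\emptyset$. While $\mathsf{mst}(P)>0$, it buys an optimal Steiner tree on at most $k$ terminals and adds all pairs of these terminals to $P$. The terminals are chosen to minimize the cost of the tree divided by the decrease in $\mathsf{mst}(P)$.

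The analysis in [10] bounds $\mathsf{smt}(P)$ by 1 throughout. We show that $\mathsf{smt}(P)$ must decrease once $\mathsf{mst}(P)$ has decreased enough. That contractions make an optimal tree cheaper is also the idea behind the analysis of randomized rounding in [2].

**Lemma 8.** *For every $P$ we have $\mu-\mathsf{mst}(P)\le0.4+12\,(1-\mathsf{smt}(P))$.*

*Proof.* Let $T^*$ be an optimal tree in which every non-terminal has degree at least 3. For a non-terminal $v$ of $T^*$, let $\ell(v)$ be its distance from $U$.

We first note that $\sum_v\ell(v)\le1$, by a standard argument (cf. [7]). Root $T^*$ at a terminal. From $v$, go to its first child, and then follow second children until a terminal is reached. These paths are edge-disjoint, and the path of $v$ costs at least $\ell(v)$.

For sets $P,G$ of terminal pairs, let $\mathsf{rk}(P\mid G)$ be the decrease in the number of components of $(U,G)$ when $P$ is added. Let $G_t$ consist of the pairs at distance at most $t$. Let $H_t$ consist of the pairs whose path in $T^*$ has only edges of cost at most $t$. Running Kruskal's algorithm on the terminals, and on $T^*\cup P$, gives
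$$\mu-\mathsf{mst}(P)=\int_0^\infty\mathsf{rk}(P\mid G_t)\,dt,\qquad1-\mathsf{smt}(P)\ge\int_0^\infty\mathsf{rk}(P\mid H_t)\,dt.\tag{5}$$
By submodularity of the rank function of a graph,
$$\mathsf{rk}(P\mid G_t)\le\mathsf{rk}(P\mid H_{t/12})+\mathsf{rk}(H_{t/12}\mid G_t).$$
It therefore suffices to show that the last term has integral at most $0.4$.

This term is at most the number of components $Z$ of $(U,G_t)$ that some pair in $H_{t/12}$ joins to another component. For such a $Z$, follow the $T^*$-path of this pair, starting in $Z$. Let $v$ be the last node on it at distance at most $t/2$ from $Z$. The path ends at distance more than $t$ from $Z$, and its edges cost at most $t/12$. So $v$ is at distance more than $5t/12$ from $Z$.

Every terminal outside $Z$ is at distance more than $t/2$ from $v$. Thus $v$ is a non-terminal with $5t/12<\ell(v)\le t/2$, and $v$ determines $Z$. A fixed $v$ satisfies these inequalities only for $t\in[2\ell(v),2.4\ell(v))$. Hence the integral is at most $0.4\sum_v\ell(v)\le0.4$. □

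Let $\alpha=1+1/\lfloor\log_2k\rfloor$. Borchers and Du [1] showed that every Steiner tree can be replaced by trees on at most $k$ terminals each, whose terminal sets form a connected hypergraph, at a cost at most $\alpha$ times larger. Apply this to each component of the edge-set that attains $\mathsf{smt}(P)$. The decrease in $\mathsf{mst}$ is submodular by (5), so one of the resulting trees has ratio at most $\alpha\,\mathsf{smt}(P)/\mathsf{mst}(P)$. Also, a positive-cost edge of the current minimum spanning tree has ratio 1.

By Lemma 8, a step taken when $\mathsf{mst}(P)=x$ therefore has ratio at most $\alpha\psi(x)$, where
$$\psi(x)=\min\left\{1,\ \frac1x,\ \frac1x\left(1-\frac{\mu-0.4-x}{12}\right)\right\}.$$
The function $\psi$ is non-increasing, so the output costs at most $\alpha\int_0^\mu\psi$. If $\mu\le1.98$, the integral is at most $1+\ln1.98<1.684$. Otherwise it is at most
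$$1+\ln2-\frac1{12}\int_1^{1.58}\frac{1.58-x}x\,dx=1+\ln2-\frac{1.58\ln1.58-0.58}{12}<1.682.$$
This completes the proof of Theorem 2.
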